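\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{notation}{Notation}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SiLU}{\mathrm{SiLU}}
\newcommand{\LN}{\mathrm{LN}}

\title{Implementing MLPs with Attention Heads, One Token at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Transformers are built from attention heads and MLPs. Huben and Morris showed that an MLP with a generalized SiLU activation is exactly a sum of masked attention heads of internal dimension 1, one per neuron. We prove their theorem, with the same parameter matrices, by evaluating one fraction. The proof forms no attention matrix and needs no reduction to a special case. The same approach gives short proofs of their other theorems, and we extend their conversion to attention-only transformers so that it allows ordinary layer normalization. The construction remains theirs: we show that for a single neuron it is essentially the only one.
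\end{abstract}

\section{Introduction}

A transformer \citep{vaswani} exchanges information between tokens through attention heads and processes each token separately through multilayer perceptrons (MLPs). Work in mechanistic interpretability, notably \citet{elhage}, has found the first kind of sublayer easier to analyze than the second. With this motivation, \citet{huben} showed that an MLP with a generalized SiLU activation can be rewritten as a sum of attention heads once one adds a ``bias token'', a relative of the persistent vectors of \citet{sukhbaatar}. Their theorem has since been used in the study of architectures that merge the two sublayers \citep{kim}. The only earlier proof we know is the original one, which computes the attention matrix in block form for one neuron with the standard SiLU, and then extends the result in two stages.

This note gives a simpler proof by following a single token through the head. In Theorem \ref{thm:main} we prove the main theorem of \citet{huben} in full, using only the definition of a head. Nothing after that proof is needed for it. In Theorem \ref{thm:only} we convert a whole transformer, and in Theorem \ref{thm:parts} we recover linear maps and activation functions. In Theorem \ref{thm:mask} we replace their three-case error estimate for encoded masks by a continuity argument. Lastly, Proposition \ref{prop:unique} shows that their head for a single neuron is essentially unique, which is why we simplify the verification and keep the construction.

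\section{Background}

\begin{notation}
We keep the notation of \citet{huben}. The real $n$-by-$d$ matrices form the set $M_{n,d}$. The block diagonal matrix with blocks $X,Y$ is $X\oplus Y$, and $[X|Y]$ is their horizontal concatenation. The symbols $\mathbf 0$ and $\mathbf 1$ are blocks of zeros and ones. Scalar functions act on matrices entrywise, and $\odot$ is the entrywise product. Put
\[
\sigma(z)=\frac1{1+e^{-z}},\qquad \SiLU(z)=\frac{z}{1+e^{-z}}.
\]
A \emph{generalized SiLU function} is any $\alpha(z)=a_1\SiLU(a_2z)$ with $a_1,a_2\in\R$.
\end{notation}

\begin{definition}
An \emph{MLP} on $M_{n,d}$, with no biases and one hidden layer of size $\ell$, is a map $f(X)=\alpha(XV_1)V_2$ with $V_1\in M_{d,\ell}$ and $V_2\in M_{\ell,d}$. Column $i$ of $V_1$ is written $V_1^i$, and row $i$ of $V_2$ is written $V_2^i$.
\end{definition}

\begin{definition}
A \emph{mask} is a $\{0,1\}$-matrix $\Lambda\in M_{n,n}$ with no zero row. Together with $W_{QK},W_{OV}\in M_{d,d}$, it determines the \emph{masked attention head}
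\[
h(Y)=\mathrm{rownorm}\bigl(\exp(YW_{QK}Y^T)\odot\Lambda\bigr)\,YW_{OV}
\]
on $M_{n,d}$, where $\mathrm{rownorm}$ divides each row by its sum. The head has \emph{internal dimension 1} if $W_{QK}$ and $W_{OV}$ are each a column times a row.
\end{definition}

Call the rows $y_1,\dots,y_n$ of $Y$ \emph{tokens}. Row $j$ of this definition reads
\begin{equation}\label{eq:row}
h(Y)_j=\frac{\sum_k\Lambda_{jk}\,e^{s_{jk}}\,v_k}{\sum_k\Lambda_{jk}\,e^{s_{jk}}},
\qquad s_{jk}=y_jW_{QK}y_k^T,\quad v_k=y_kW_{OV}.
\end{equation}
We call $s_{jk}$ a \emph{score} and $v_k$ a \emph{value}, and say that token $j$ \emph{sees} token $k$ if $\Lambda_{jk}=1$. A token that sees only itself outputs its own value.

\section{Implementing MLP Layers One Token at a Time}

This section proves the main theorem and then applies it to whole transformers.

The idea is that \eqref{eq:row} and $\SiLU(z)=z/(1+e^{-z})$ are the same fraction. A token with score $0$ and value $z$ supplies the $z$ and the $1$. A token with score $-z$ and value $0$ supplies the $e^{-z}$. \citet{huben} give this scalar observation, in terms of softmax weights, as motivation for their block computation. Applied directly to \eqref{eq:row}, it makes that computation unnecessary.

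\begin{theorem}[Huben and Morris]\label{thm:main}
Let $f(X)=\alpha(XV_1)V_2$ be an MLP on $M_{N,D}$ with hidden size $\ell$ and activation $\alpha(z)=a_1\SiLU(a_2z)$. For $1\le i\le\ell$, let $h_i$ be the head on $M_{N+1,D+1}$ given by
\[
W_{QK}=a_2\begin{bmatrix}\mathbf 0&-V_1^i\\ \mathbf 0&0\end{bmatrix},\qquad
W_{OV}=a_1a_2V_1^iV_2^i\oplus[0],\qquad
\Lambda=\begin{bmatrix}I_N&\mathbf 1\\ \mathbf 0&1\end{bmatrix}.
\]
These heads have internal dimension 1, and for every $X\in M_{N,D}$,
\[
\sum_{i=1}^{\ell}h_i(X\oplus[1])=f(X)\oplus[0].
\]
\end{theorem}

\begin{proof}
Each parameter matrix is visibly a column times a row. The bias token $b=[\mathbf 0|1]$ has value $0$ and sees only itself, so it outputs $0$. Any other token is $y=[x|0]$ for a row $x$ of $X$, and sees only itself and $b$. Put $z=a_2xV_1^i$. In $h_i$, the value of $y$ is $a_1z[V_2^i|0]$, and its scores on $y$ and $b$ are $0$ and $-z$, because $yW_{QK}=[\mathbf 0|{-z}]$. By \eqref{eq:row}, it outputs
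\[
\frac{a_1z\,[V_2^i|0]}{1+e^{-z}}=\bigl[\alpha(xV_1^i)V_2^i\,\big|\,0\bigr].
\]
The sum over $i$ is $[\alpha(xV_1)V_2\,|\,0]$, the corresponding row of $f(X)\oplus[0]$.
\end{proof}

\begin{remark}
The original proof first restricts to $\ell=a_1=a_2=1$. It multiplies three block matrices to obtain all the scores, computes both softmax weights in each row, and assembles the $(N+1)$-by-$(N+1)$ attention matrix. It then multiplies three more block matrices and recognizes SiLU in a product with a diagonal matrix. Finally it rescales the weights and sums over neurons. Above, the matrix computations are replaced by one fraction with two terms in its denominator, and the restriction and rescaling are gone.

The fact that a token of value zero enters only the denominator is familiar from work on attention sinks, where it is used to express a sink as a sigmoid gate \citep{fu,gollapudi}; see also \citet{miller}. The description of SiLU as a softmax-weighted average of $z$ and $0$ appears in \citet{ma}.
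\end{remark}

We turn from one sublayer to a full network.

\begin{definition}
A \emph{transformer} on $M_{N,D}$ is a finite composition of sublayers
\[
X_{m+1}=\LN_m\bigl(X_m+g_m(X_m)\bigr),
\]
where each $g_m$ is an MLP or a sum of heads. It is \emph{attention-only} if every $g_m$ is a sum of heads. Each $\LN_m$ is a layer normalization \citep{ba}, acting on each row $u$ by
\[
\LN(u)=\gamma\odot\frac{uP}{\sqrt{\|uP\|^2/D+\epsilon}}+\beta .
\]
Here $P=I_D-\frac1D\mathbf 1$ subtracts the mean, and the rows $\gamma,\beta$ and the number $\epsilon>0$ are parameters of the sublayer.
\end{definition}

Like \citet{huben}, we take any MLP biases to be already folded into the weights. Their conversion uses the identity $\LN(Z\oplus[1])=\LN(Z)\oplus[1]$. This holds if the enlarged network normalizes only the original block, which is the convention of part (a) below. It fails in general for ordinary layer normalization, since appending a zero changes the mean and variance of a row. Part (b) is an addition that covers this case.

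\begin{theorem}\label{thm:only}
Consider a transformer on $M_{N,D}$ whose MLPs have generalized SiLU activations. It is simulated by an attention-only network on $M_{N+1,D+1}$ with input $X_0\oplus[1]$, the same number of sublayers, and one head for each original head or neuron, in either of the following senses.
\begin{enumerate}
\item[(a)] If the new network normalizes only the upper-left $N$-by-$D$ block, its state after $m$ sublayers is $X_m\oplus[1]$.
\item[(b)] If it uses ordinary layer normalization and one further head per sublayer, the first $N$ rows of that state are $[X_m|\mathbf 0]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Replace each MLP by the heads of Theorem \ref{thm:main}. Give each original head the matrices $W_{QK}\oplus[0]$, $W_{OV}\oplus[0]$ and $\Lambda\oplus[1]$. In such a head, each original token sees the same tokens with the same scores as before, the values gain a zero coordinate, and the bias token outputs $0$. So in every sublayer the heads send $X\oplus[1]$ to a total of $g_m(X)\oplus[0]$. The skip connection restores the $1$, and the sublayer takes $X_m\oplus[1]$ to $X_{m+1}\oplus[1]$.

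(b) Put $\lambda=D/(D+1)$. If $\LN_m$ has parameters $\gamma,\beta,\epsilon$, give $\LN_m'$ the parameters $[\sqrt\lambda\,\gamma|1]$, $[\beta|0]$, $\lambda\epsilon$. The row $[uP|0]$ has mean zero and variance $\lambda\|uP\|^2/D$, so $\LN_m'([uP|0])=[\LN_m(u)|0]$. Hence for all $Z\in M_{N,D}$,
\[
\LN_m'(ZP\oplus[1])=(\LN_m(Z)\oplus[1])\,G_{m+1},
\]
where $G_{m+1}$ is $I_{D+1}$ with its last row replaced by $\LN_m'([\mathbf 0|1])$. That row has a positive last entry, so $G_{m+1}$ is invertible. Set $G_0=I_{D+1}$.

Suppose inductively that the state is $Y=(X_m\oplus[1])G_m$. In each head from (a), replace
\[
W_{QK}\ \text{ by }\ G_m^{-1}W_{QK}(G_m^{-1})^T,\qquad
W_{OV}\ \text{ by }\ G_m^{-1}W_{OV}(P\oplus[1]).
\]
On $Y$, these heads sum to $g_m(X_m)P\oplus[0]$. Add a head with mask $I_{N+1}$ and $W_{OV}=G_m^{-1}(P\oplus[1])-I_{D+1}$, which outputs $(X_mP\oplus[1])-Y$. With the skip connection, the total is $(X_m+g_m(X_m))P\oplus[1]$. Applying $\LN_m'$ gives $(X_{m+1}\oplus[1])G_{m+1}$, whose first $N$ rows are $[X_{m+1}|\mathbf 0]$.
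\end{proof}

Two ingredients of (b) are borrowed. The rescaling of $\gamma$ and $\epsilon$ is used by \citet{wang} to widen a network without changing its output, and moving the centering into the output weights appears in \citet{jiang}.

\section{Recovering Linear Transformations and Activation Functions}

The two constituents of an MLP can also be produced individually.

\begin{theorem}[Huben and Morris]\label{thm:parts}
A head on $M_{N,D}$ with mask $I_N$ computes $X\mapsto XW_{OV}$. For each generalized SiLU function $\alpha$, there are $D$ heads on $M_{N+1,D+1}$ whose sum sends $X\oplus[1]$ to $\alpha(X)\oplus[0]$.
\end{theorem}

\begin{proof}
With mask $I_N$, every token outputs its own value. For the second claim, take $V_1=V_2=I_D$ in Theorem \ref{thm:main}.
\end{proof}

\section{Encoding Masking Patterns by Continuity}

\citet{huben} also show that a mask can be moved into $W_{QK}$ at the price of an arbitrarily small error. They estimate the attention weights in three cases and then carry the error through the values. With the same construction, \eqref{eq:row} avoids these estimates, because it makes sense for masks with fractional entries.

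\begin{theorem}[Huben and Morris]\label{thm:mask}
Let $h$ be a head on $M_{N,D}$ with matrices $W_{QK},W_{OV}$ and mask $\Lambda_1$, and let $\Lambda_2$ be a mask with $\Lambda_2\ge\Lambda_1$ entrywise. Let $h_\Omega$ be the head on $M_{N,D+N}$ with matrices $W_{QK}\oplus\Omega\Lambda_1$, $W_{OV}\oplus\mathbf 0$ and mask $\Lambda_2$. Then $h_\Omega([X|I_N])\to[h(X)|\mathbf 0]$ as $\Omega\to\infty$, uniformly for $X$ in any compact set $K$.
\end{theorem}

\begin{proof}
For $t\in[0,1]$, let $F(X,t)$ be given by formula \eqref{eq:row} for $h(X)$, with $\Lambda_1+t(\Lambda_2-\Lambda_1)$ in place of the mask. Its denominators are positive because $\Lambda_1$ has no zero row. Thus $F$ is continuous, hence uniformly continuous on $K\times[0,1]$, and $F(X,0)=h(X)$.

The head $h_\Omega$ adds $\Omega\Lambda_1$ to the scores of $h$ and pads its values with zeros. Multiply its numerators and denominators by $e^{-\Omega}$. Since
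\[
e^{-\Omega}\exp(\Omega\Lambda_1)\odot\Lambda_2=\Lambda_1+e^{-\Omega}(\Lambda_2-\Lambda_1),
\]
we obtain $h_\Omega([X|I_N])=[F(X,e^{-\Omega})|\mathbf 0]$ for $\Omega\ge0$, and the claim follows.
\end{proof}

\section{Limitations}

The original proof of Theorem \ref{thm:main} was already elementary, and ours rests on the same scalar identity. The gain is the removal of the matrix computations and reductions around that identity. We offer no new mechanism, and for $\ell=1$, which every proof of the theorem must cover, no other is available.

\begin{proposition}\label{prop:unique}
Let $v\in M_{D,1}$ and $w\in M_{1,D}$ be nonzero. Suppose a head $h$ on $M_{N+1,D+1}$ satisfies $h(X\oplus[1])=\SiLU(Xv)w\oplus[0]$ for all $X$. Then its mask is that of Theorem \ref{thm:main}, its matrix $W_{OV}$ is $vw\oplus[0]$, and each token $[x|0]$ gives itself attention weight $\sigma(xv)$.
\end{proposition}

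\begin{proof}
Let $U$ consist of the first $D$ rows of $W_{OV}$. Every token $j\le N$ sees the bias token: otherwise, taking all rows of $X$ equal to $x$ would make $\SiLU(xv)[w|0]=xU$ linear in $x$. At $X=0$, such a token outputs a positive multiple of the bias token's value. That value is therefore $0$, and so $U\ne0$.

Choose $x$ with $xU\neq0$, and let $X$ have $x$ in row $k$ and zeros elsewhere. Only token $k$ has a nonzero value, and every other token must output $0$, so no other token sees it. Token $k$ sees itself, since otherwise it would always output $0$. This holds for all $k\le N$, and the last row of the mask is nonzero, so the mask is as claimed.

The weight $\theta(x)$ that $[x|0]$ gives itself is now a continuous function of $x$ with $\theta(0)=\frac12$, and
\[
\theta(x)\,xU=\sigma(xv)\,xv\,[w|0].
\]
Replace $x$ by $tx$, divide by $t$, and let $t\to0$ to get $U=v[w|0]$. Then $\theta(x)=\sigma(xv)$ wherever $xv\ne0$, and everywhere by continuity.
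\end{proof}

Because the construction is unchanged, so are its costs. It uses one head per neuron, and it reaches ReLU and GeLU only through their generalized SiLU approximations. The further head in Theorem \ref{thm:only}(b) need not have internal dimension 1.

\section{Discussion}

We have derived the theorems of \citet{huben} from the row formula \eqref{eq:row}. With one visible token the fraction is a linear map. With a second visible token of value zero it is a SiLU neuron. With fractional mask entries it passes continuously from one mask to another.

For interpretability, Proposition \ref{prop:unique} says that the attention pattern attached to a neuron is determined by the neuron: any single head that implements it in this format has self-attention weight equal to the neuron's sigmoid gate. The proposition does not address several heads that jointly implement several neurons, and we have not determined when fewer than $\ell$ heads suffice.

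\begin{thebibliography}{99}

\bibitem[Ba et~al.(2016)]{ba}
J.~L. Ba, J.~R. Kiros, and G.~E. Hinton. Layer normalization. arXiv:1607.06450, 2016.

\bibitem[Elhage et~al.(2021)]{elhage}
N.~Elhage, N.~Nanda, C.~Olsson, et~al. A mathematical framework for transformer circuits. \emph{Transformer Circuits Thread}, 2021.

\bibitem[Fu et~al.(2026)]{fu}
Z.~Fu, W.~Zeng, R.~Wang, and M.~Li. Attention sink forges native MoE in attention layers: Sink-aware training to address head collapse. arXiv:2602.01203, 2026.

\bibitem[Gollapudi et~al.(2026)]{gollapudi}
S.~Gollapudi, N.~Gupta, P.~Singhal, and S.~Min. Can language models actually retrieve in-context? Drowning in documents at million token scale. arXiv:2607.01538, 2026.

\bibitem[Huben and Morris(2023)]{huben}
R.~Huben and V.~Morris. Attention-only transformers and implementing MLPs with attention heads. arXiv:2309.08593, 2023.

\bibitem[Jiang et~al.(2023)]{jiang}
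Z.~Jiang, J.~Gu, H.~Zhu, and D.~Z. Pan. Pre-RMSNorm and Pre-CRMSNorm transformers: Equivalent and efficient Pre-LN transformers. In \emph{NeurIPS}, 2023.

\bibitem[Kim et~al.(2026)]{kim}
J.~Kim, J.~Kim, J.~W. Park, and S.~J. Hwang. On the necessity of attention-FFN split in vision transformers. arXiv:2610.10303, 2026.

\bibitem[Ma et~al.(2021)]{ma}
N.~Ma, X.~Zhang, M.~Liu, and J.~Sun. Activate or not: Learning customized activation. In \emph{CVPR}, 2021.

\bibitem[Miller(2023)]{miller}
E.~Miller. Attention is off by one. Blog post, 2023.

\bibitem[Sukhbaatar et~al.(2019)]{sukhbaatar}
S.~Sukhbaatar, E.~Grave, G.~Lample, H.~J\'egou, and A.~Joulin. Augmenting self-attention with persistent memory. arXiv:1907.01470, 2019.

\bibitem[Vaswani et~al.(2017)]{vaswani}
A.~Vaswani, N.~Shazeer, N.~Parmar, et~al. Attention is all you need. In \emph{NeurIPS}, 2017.

\bibitem[Wang et~al.(2023)]{wang}
Y.~Wang, J.~Su, H.~Lu, et~al. LEMON: Lossless model expansion. arXiv:2310.07999, 2023.

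\end{thebibliography}

\end{document}
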